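# How much inhibition does a sparse network need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the mushroom body and the cerebellar cortex, each neuron of a large layer sums a few excitatory inputs, while inhibition arrives through a separate, small population. Sparse random layers have been identified with additive models. We ask how many inhibitory neurons are needed for such a model to be efficient. With $l$ inputs and $d$ excitatory synapses per neuron, $\lceil (l-1)/d\rceil$ linear interneurons allow all Hölder pairwise interactions to be approximated and learned at a polynomial rate. With one fewer, however they are wired, the rate is logarithmic. For higher-order interactions we locate the threshold to within an additive constant independent of $l$. The reason is that, along a direction no neuron can realize, $m$ threshold or rectified neurons have the power of a polynomial of degree about $\log m$, even if all weights are optimized and the readout is unbounded. For instance, a ReLU layer with nonnegative input weights needs $\exp(\Theta(1/\epsilon))$ neurons to compute the maximum of two numbers to accuracy $\epsilon$.

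## 1 Introduction

Random feature models [1] give a tractable description of the expansion layers found in many brains. Harris [2] showed that a wide random layer with $d$ inputs per neuron induces an additive kernel of order $d$, and argued from the rates known for such kernels [3] that sparse circuits learn quickly. That paper lists Dale's law, the rule that each neuron is either excitatory or inhibitory, among the things it leaves out. Models that respect the law often combine sparse excitation with one global inhibitory neuron [4]. How many inhibitory neurons does it take for the layer to be a good additive model?

Earlier work suggests that few should suffice. A network whose weights are *all* nonnegative is monotone [5], but a signed readout removes this obstruction, since ridge functions with nonnegative directions span a dense set [6]. With dense connectivity, negative weights can be imitated by adding common excitation and cancelling it with feedforward inhibition [7, 8]. Simulations of recurrent networks also find the constraint to be mild [9].

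A different expectation comes from tomography. Shallow networks are closely tied to the Radon transform [10]. When a range of angles is missing, inverting that transform is exponentially ill-conditioned [11, 12], and singularities in the missing directions are invisible [13]. This suggests that missing directions force large readout weights. It gives no bound on the number of neurons, because nearly identical neurons can carry huge weights that cancel. Recent inverse inequalities control the weights through the Lipschitz constant of the network [14] or the separation of its neurons [15], and a best approximation comes with neither. The exponential width bounds of [16, 17] are driven by a growing input dimension.

We show that a missing direction makes the width exponential in the accuracy, already with two inputs and without any assumption on the size or spacing of the weights. We give matching upper bounds and the corresponding sample complexity of kernel regression. We then count the interneurons needed to leave no sparse direction missing. For pairwise interactions the answer is about $l/d$, so global inhibition is enough only when excitation is essentially dense.

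## 2 Background: Sparse features under Dale's law

Inputs lie in $\mathcal X=[-1,1]^l$, $l\ge2$, and $\|\cdot\|_q$, $1\le q\le\infty$, is the $L^q$ norm for the uniform probability measure. For vectors, $|\cdot|$ is the Euclidean norm and $|\cdot|_0$ counts nonzero entries. The nonlinearity is $h(t)=t_+^p$ for an integer $p\ge0$. Thus $p=0$ is the step function and $p=1$ is the ReLU.

A *circuit* consists of an in-degree $d\le l$ and a nonnegative $l\times r$ matrix $V$, whose columns are the input weights of $r\ge0$ linear interneurons. A hidden neuron is excited by at most $d$ inputs and inhibited by any number of interneurons. Its effective weight vector therefore lies in the closed cone
$$
\Omega=\{w^E-Vw^I:\ w^E\in\mathbb R^l_{\ge0},\ |w^E|_0\le d,\ w^I\in\mathbb R^r_{\ge0}\}. \tag{1}
$$
A network of width $m$ is a function
$$
F(x)=\sum_{i=1}^m\alpha_i\,h(w_i\cdot x-b_i),\qquad w_i\in\Omega,\quad \alpha_i,b_i\in\mathbb R .
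$$
We write $E_m(f)_q$ for the infimum of $\|f-F\|_q$ over these networks.

A *random feature* has parameters $\theta=(w,b)$ drawn from the following law $\mu$. The support of $w^E$ is a uniform $d$-subset, its nonzero entries and the entries of $w^I$ are absolute values of standard Gaussians, and $b$ is a standard Gaussian, all independently. With $h_\theta(x)=h(w\cdot x-b)$, the kernel is $K(x,x')=\mathbb E\,h_\theta(x)h_\theta(x')$. For $r=0$ it is an additive kernel of order $d$, as in [2]. Its reproducing kernel Hilbert space $\mathcal H$ consists of the functions $\mathbb E[a(\theta)h_\theta]$, normed by the least possible $\|a\|_{L^2(\mu)}$ [18].

For learning, we observe $y_i=f(x_i)+\epsilon_i$ at $n$ independent uniform points. The noise is i.i.d., independent of the points, centered and bounded by one. It may be zero. The estimator $\hat f_\lambda$ minimizes $\frac1n\sum_i(F(x_i)-y_i)^2+\lambda\|F\|_{\mathcal H}^2$, and $\hat f_0$ is the minimum-norm interpolant.

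## 3 Blind directions

Define the *gap* of a vector $u\neq0$ by
$$
\gamma(u)=\inf\{\operatorname{dist}(w,\mathbb Ru):\ w\in\Omega,\ |w|=1\}.
$$
We call $u$ *blind* if $\gamma(u)>0$. Since $\Omega$ is closed, this means that neither $u$ nor $-u$ belongs to $\Omega$. Let $J=[-|u|_1,|u|_1]$ be the range of $u\cdot x$. Write $P_N(g;I)_q$ for the distance in $L^q(I)$ from $g$ to the polynomials of degree at most $N$.

**Theorem 1 (Networks act as polynomials of logarithmic degree).** *Let $f(x)=g(u\cdot x)$ with $g\in L^q(J)$, and let $m,N\ge1$.*

*(a) If $u$ is blind with gap $\gamma$, and $I$ is a compact interval in the interior of $J$, then*
$$
P_N(g;I)_q\le C\,E_m(f)_q+(lm/\gamma)^C e^{-\gamma N/C}\,\|f\|_q .
$$

*(b) If $|u|_0\le d$, then*
$$
E_m(f)_q\le C\,P_N(g;J)_q+C^N m^{-1}\|g\|_{L^q(J)} .
$$

*The constant $C$ depends only on $p$, $I$ and the nonzero entries of $u$, except that in (a) with $q<\infty$ it also depends on $l$. Part (a) holds for any closed cone of weights.*

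**Corollary 2.** *Fix a circuit and a blind $u$ with $|u|_0\le d$.*

*(i) The missing neuron $f(x)=h(u\cdot x)$ satisfies $E_m(f)_q\asymp(\log m)^{-p-1/q}$ as $m\to\infty$.*

*(ii) If $E_m(g(u\cdot x))_q=O(m^{-a})$ for some $a>0$, then $g$ agrees almost everywhere with a real-analytic function on the interior of $J$. Conversely, such a rate holds if $g$ is analytic near $J$.*

The proofs are in Appendices A and B.

**Two simple examples.** Without inhibition, $e_1-e_2$ has gap $1/\sqrt2$. Since $\max(x_1,x_2)=x_2+(x_1-x_2)_+$, a ReLU network with $d\ge2$ needs width $\exp(\Theta(1/\epsilon))$ to reach uniform error $\epsilon$ on this function. Three unconstrained neurons represent it exactly.

With global inhibition, $V$ is a single column of ones. If $d\ge l-1$, no direction is blind. If $d\le l-2$, then $e_1-e_2$ is still blind, because a neuron has too few synapses to cancel the inhibition coming from the other inputs.

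## 4 Costs of sparse excitation

### 4.1 Additive modeling: polynomial or logarithmic

Fix $2\le k\le d$ and $s>0$. Let $\mathcal A$ be the class of order-$k$ additive functions
$$
f(x)=\sum_{|S|=k}f_S(x_S),\qquad \|f_S\|_{C^s}\le1,
$$
where $C^s$ is the Hölder space. Call a circuit *$k$-complete* if no $u$ with $|u|_0\le k$ is blind. We compare three errors:

- $E_n(f)_2$, the error of the best network of width $n$;
- $E_n^{\rm rf}(f)$, the expected $L^2$ distance from $f$ to the span of $n$ random features;
- $E_n^{\rm krr}(f)=\mathbb E\inf_{\lambda\ge0}\|f-\hat f_\lambda\|_2$, the error at infinite width after $n$ examples.

**Theorem 3 (Dichotomy).** *Fix a circuit. The following statements hold for each of the three errors as $n\to\infty$.*

*(a) If the circuit is $k$-complete, the supremum of the error over $\mathcal A$ is $O(n^{-a})$ for some $a>0$.*

*(b) Otherwise this supremum has exact order $(\log n)^{-s}$. Moreover, for every blind $u$ with $|u|_0\le k$, the error on the single target $h(u\cdot x)$ has exact order $(\log n)^{-p-1/2}$.*

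*The upper bounds for regression hold with $\lambda=n^{-1/4}$.*

The proof is in Appendix C. Every circuit can approximate every function in $\mathcal A$, so density theorems cannot distinguish the two cases. There is also no conflict with polynomial risk bounds for targets of bounded kernel norm. In case (b), simple additive targets are far from all functions of moderate norm.

### 4.2 Wiring: the number of interneurons

Let $r_k(l,d)$ be the least $r$ for which some circuit is $k$-complete. By Theorem 3, this is the least number of interneurons that permits a polynomial rate on $\mathcal A$.

**Theorem 4 (Inhibitory threshold).** *For $2\le d\le l$,*
$$
r_2(l,d)=\left\lceil\frac{l-1}{d}\right\rceil .
$$
*For $2\le k\le d\le l$, put $W=2+\left\lfloor (d-k)/\lfloor k/2\rfloor\right\rfloor$. Then*
$$
\frac{l-k(d+k)^2}{W}\le r_k(l,d)\le\left\lceil\frac lW\right\rceil .
$$

In particular, an efficient additive model of the full order $k=d$ takes $l/2-O_d(1)$ interneurons. The constructions split the inputs into disjoint pools, with one interneuron per pool. They use no more synapses *onto* interneurons than a single global interneuron does.

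### 4.3 Scaling: a bound that is uniform over circuits

The constants in Theorem 3 depend on the circuit, since a blind direction may have a tiny gap. A constant factor below the threshold, this dependence disappears for uniform approximation of the maximum.

**Theorem 5.** *Let $p=1$, $d\ge2$ and $r\le(l-1)/(4d+6)$. For every $V$ there are inputs $i\ne j$ such that, for all $m\ge2$,*
$$
\frac{c}{\log(lm)}\le E_m\big(\max(x_i,x_j)\big)_\infty\le\frac{C}{\log m},
$$
*where $c,C>0$ are absolute constants.*

Theorems 4 and 5 are proved in Appendix D.

## 5 Discussion

Sparsity and Dale's law are costly in combination. With signed weights, in-degree $d$ reaches every $d$-sparse direction. With dense excitation, one interneuron reaches every direction up to sign. Under both constraints, pairwise interactions require $rd\ge l-1$.

**Global and local inhibition.** The mushroom body model of [4] has about $l=50$ input channels and $d=7$. For these values the pairwise threshold is seven interneurons, and a single interneuron falls under Theorem 5. Within our model, such a circuit with uniform inhibition is asymptotically poor at sharp comparisons between two channels. Splitting the inhibition into independent local pools removes the obstruction.

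**Limitations.** We have not optimized the constants or the exponent in Theorem 3(a), and we make no numerical prediction at biological sizes. Inputs are assumed to fill a cube, whereas correlated inputs may supply missing directions. The lower bounds on width use the singularity of $t_+^p$. Smooth nonlinearities can imitate polynomials with few neurons and very large weights [19]. Finally, our interneurons are linear and feedforward. Feedback inhibition, which is prominent in the real circuits, is not covered.

# Appendices

**Table of contents**

- Appendix A: An inverse inequality for arbitrary weights
- Appendix B: Approximation along a blind direction
- Appendix C: Random features and kernel regression
- Appendix D: Counting interneurons

Constants $c,C$ may change from line to line. Since $l\ge2$, a leading constant can be absorbed into a power of $l$.

## A An inverse inequality for arbitrary weights

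The size of a network does not control its individual readout weights. We show that it controls their smooth averages, up to a factor polynomial in the width. In this appendix $C$ depends only on $p$ unless stated otherwise.

Identify $\theta=(w,b)$ with the function $\theta(x)=w\cdot x-b$, and call it *normalized* if $|w|=1$. A function $\Gamma$, defined on a set of parameters invariant under nonzero scalings, is *homogeneous* if $\Gamma(\lambda\theta)=\operatorname{sgn}(\lambda)\lambda^p\,\Gamma(\theta)$ for all $\lambda\ne0$.

**Proposition 6.** *Let $F=\alpha_0+\sum_{i=1}^m\alpha_ih_{\theta_i}$ with normalized $\theta_i$. Let $\Gamma$ be homogeneous and $0<\rho\le1/2$. Suppose that for each $i$ with $\Gamma(\theta_i)\neq0$:*

1. *the hyperplane $\{\theta_i=0\}$ contains the center of a ball of radius $\rho$ that lies in $\mathcal X$;*
2. *$\Gamma$ is smooth on the ball of radius $\rho$ about $\theta_i$, with partial derivatives of orders $0,\dots,p+1$ bounded by $M$.*

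*Then*
$$
\Big|\sum_{i=1}^m\alpha_i\Gamma(\theta_i)\Big|\le (lm/\rho)^C M\,\|F\|_\infty .
$$
*The same holds with $\|F\|_1$ if $C$ may depend on $l$.*

That distinct kinks cannot cancel at a generic point is the idea behind the rigidity lemma of [14]. We use a quantitative form of it for clusters of kinks at every scale, and sum over scales by telescoping Taylor polynomials, as in Whitney extension. We begin with a local version.

Let $Z=[-1,1]^{l-1}$. For $\xi=(\xi_0,\dots,\xi_{l-1})$ and $z\in Z$, put $\xi(z)=\xi_0+\sum_{j\ge1}\xi_jz_j$.

**Lemma 7.** *Let $F$ be integrable on $Z\times[-2,2]$, with mean absolute value $\langle|F|\rangle$. Suppose that for almost every $z$,*
$$
\partial_y^{p+1}F(z,\cdot)=\sum_{i=1}^m a_i\,\delta_{\xi^i(z)}\quad\text{as distributions on }(-2,2).
$$
*Let $A\subseteq[m]$ and $0<\delta_0\le1$ satisfy $|\xi^i|_1\le1$ for $i\in A$, and $|\xi^i-\xi^j|_1\ge\delta_0$ for $i\in A$, $j\notin A$. Let $G$ be smooth on the unit $\ell^1$ ball, with partial derivatives of orders $0,\dots,p+1$ bounded by one. Then*
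$$
\Big|\sum_{i\in A}a_iG(\xi^i)\Big|\le(lm/\delta_0)^C\langle|F|\rangle .
$$

*Proof.* We use two facts about a uniform point $z\in Z$. The first is
$$
\Pr\big[\,|\xi(z)|<\eta|\xi|_1\,\big]\le4l\eta. \tag{2}
$$
To see this, assume $|\xi|_1=1$ and $\eta\le1/2$. If $\sum_{j\ge1}|\xi_j|\le1/4$, then $|\xi(z)|\ge1/2$. Otherwise some $|\xi_j|$ with $j\ge1$ exceeds $1/(4l)$, and $\xi(z)$ has density at most $2l$.

Second, if $R(z)$ is a polynomial of degree at most $p$, its supremum and its coefficients are bounded by $C_0l^p\,\mathbb E|R|$, with $C_0=C_0(p)\ge1$. Indeed, $R$ is a combination of at most $l^p$ orthonormal tensor Legendre polynomials, whose suprema and coefficients are bounded in terms of $p$. Consequently,
$$
\Pr[Z']\ge1-\frac1{2C_0l^p}\quad\Longrightarrow\quad
\text{all coefficients of $R$ are at most }2C_0l^p\,\mathbb E\big[|R|1_{Z'}\big]\text{ in size}. \tag{3}
$$

*Moments of a cluster.* For $\delta\le\delta_0$, join $i,j\in A$ when $|\xi^i-\xi^j|_1<\delta$, and call the components $\delta$-clusters. A cluster $Q$ has diameter at most $(m-1)\delta$ and is at distance at least $\delta$ from all other points, including those outside $A$. Its *root* is its smallest index, and $\xi^Q$ is the corresponding point. We claim that
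$$
\Big|\sum_{i\in Q}a_i(\xi^i-\xi^Q)^\beta\Big|\le(lm)^C\delta^{|\beta|-p-1}\langle|F|\rangle \tag{4}
$$
for every multi-index $\beta$ of order $|\beta|\le p$.

Put $\eta=\delta/(8C_0l^{p+1}m^2)$. Let $Z'$ be the set of $z$ such that $|\xi^i(z)-\xi^j(z)|\ge\eta$ for all $i\in Q$ and $j\notin Q$. By (2) and a union bound, $Z'$ satisfies the hypothesis of (3).

For $z\in Z'$, choose a smooth $\chi(y)$ that equals one at the points $\xi^i(z)$, $i\in Q$, is supported within $\eta/2$ of them, and has $|\chi^{(j)}|\le C\eta^{-j}$ for $j\le p+1$. A mollified indicator of their $\eta/4$-neighborhood will do. Its support lies in $(-2,2)$ and within $m\delta$ of $\xi^Q(z)$. For $j\le p$, testing against $\chi(y)(y-\xi^Q(z))^j$ gives
$$
\Big|\sum_{i\in Q}a_i\big(\xi^i(z)-\xi^Q(z)\big)^j\Big|\le C\eta^{-p-1}(m\delta)^j\int_{-2}^2|F(z,y)|\,dy .
$$
The sum on the left is a polynomial in $z$. Its coefficients are the moments in (4) with $|\beta|=j$, multiplied by multinomial coefficients. Integrating over $Z'$ and applying (3) proves (4).

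*Summing over scales.* Put $\delta_t=2^{-t}\delta_0$. Let $T_Q$ be the Taylor polynomial of $G$ of degree $p$ at $\xi^Q$. For a $\delta_0$-cluster, set $D_{Q,0}=T_Q$. For a $\delta_t$-cluster with $t\ge1$, set $D_{Q,t}=T_Q-T_{Q'}$, where $Q'\supseteq Q$ is its $\delta_{t-1}$-cluster. For large $t$ the points in each cluster coincide, so
$$
\sum_{i\in A}a_iG(\xi^i)=\sum_{t\ge0}\ \sum_{Q\text{ a }\delta_t\text{-cluster}}\ \sum_{i\in Q}a_iD_{Q,t}(\xi^i).
$$
A root remains a root at all finer scales, and $D_{Q,t}=0$ when $Q$ and $Q'$ have the same root. Hence at most $m$ of the polynomials $D_{Q,t}$ are nonzero. They satisfy
$$
|\partial^\beta D_{Q,t}(\xi^Q)|\le(2m\delta_t/\delta_0)^{p+1-|\beta|},\qquad|\beta|\le p .
$$
For $t=0$ this is immediate. For $t\ge1$ it is Taylor's theorem for $\partial^\beta G$, because $|\xi^Q-\xi^{Q'}|_1\le2m\delta_t$. Expand each $D_{Q,t}$ about $\xi^Q$ into at most $(l+1)^p$ monomials and apply (4). The powers of $\delta_t$ cancel, and the lemma follows. ∎

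*Proof of Proposition 6.* Set
$$
\sigma=\frac{\rho}{2l},\qquad\tau=\sigma^2,\qquad\delta=\frac{\tau}{4lm},\qquad\delta_0=\frac\delta l .
$$
Join $i$ and $j$ when $\min_\pm|\theta_i\pm\theta_j|<\delta$. There are at most $m$ components, so it suffices to bound the sum over one component $A$ that contains a parameter $\theta_*=(w_*,b_*)$ with $\Gamma(\theta_*)\ne0$.

Let $x_*$ be the center given by condition 1, and let $e'_1,\dots,e'_{l-1}$ be an orthonormal basis of $w_*^\perp$. Use the coordinates
$$
x=x_*+\sigma\sum_jz_je'_j+\tau y\,w_* .
$$
The box $Z\times[-2,2]$ then lies in $\mathcal X$. Let $\theta^\xi$ be the affine function $\tau(y-\xi(z))$, that is,
$$
\theta^\xi(x)=\theta_*(x)-\tau\xi_0-\sigma\sum_{j\ge1}\xi_j\,e'_j\cdot(x-x_*).
$$
The map $\xi\mapsto\theta^\xi$ is affine and $\theta^0=\theta_*$. Since $|x_*|\le\sqrt l$, we have $|\theta^\xi-\theta^{\xi'}|\le\rho|\xi-\xi'|_1$. The weight vector of $\theta^\xi$ has norm at least one.

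Put $\lambda_i=w_i\cdot w_*$. Neurons with $\lambda_i=0$ do not depend on $y$. Each remaining one has $\theta_i=\lambda_i\theta^{\xi^i}$, where
$$
\xi^i_0=-\frac{\theta_i(x_*)}{\tau\lambda_i},\qquad \xi^i_j=-\frac{\sigma\,w_i\cdot e'_j}{\tau\lambda_i}.
$$
Thus $F$ has the form required by Lemma 7, with $a_i=p!\,\tau^p\operatorname{sgn}(\lambda_i)\lambda_i^p\alpha_i$. For $G(\xi)=\Gamma(\theta^\xi)$, homogeneity gives
$$
\alpha_i\Gamma(\theta_i)=a_iG(\xi^i)/(p!\,\tau^p).
$$
By condition 2, the derivatives of $G$ up to order $p+1$ are bounded by $l^CM$ on the unit $\ell^1$ ball.

If $i\in A$, one of $\pm\theta_i$ is within $m\delta$ of $\theta_*$. Hence $|\lambda_i|\ge1/2$ and $|\xi^i|_1\le4lm\delta/\tau=1$.

It remains to check separation. Normalizing two parameters $\theta,\theta'$ whose weights have norm at least one multiplies their distance by at most $1+|\theta|$. For $i\in A$ we have $|\theta^{\xi^i}|\le\sqrt{l+1}+1/2$. So $|\xi^i-\xi^j|_1<\delta_0$ implies $\min_\pm|\theta_i\pm\theta_j|<l\delta_0=\delta$, and then $j\in A$.

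Lemma 7 now applies. To finish, note that $\langle|F|\rangle\le\|F\|_\infty$ and $\langle|F|\rangle\le\sigma^{-l-1}\|F\|_1$. ∎

## B Approximation along a blind direction

### B.1 Lower bound

We average over the level sets of $u\cdot x$. This leaves the target unchanged and smooths every neuron. The window is an iterated convolution, the classical cutoff of Ehrenpreis [20]. Constants have the dependence stated in Theorem 1.

Put $\bar u=\operatorname{sgn}(u)/|u|_1$. Choose an orthonormal basis $e'_1,\dots,e'_{l-1}$ of $u^\perp$ consisting of the coordinate vectors outside $\operatorname{supp}u$ and of vectors supported in $\operatorname{supp}u$. Let
$$
x(t,z)=t\bar u+\sum_jz_je'_j,
$$
so that $u\cdot x(t,z)=t$. There is $\varrho\in(0,1/2]$, depending only on $I$ and the nonzero entries of $u$, such that the convex set $\mathcal B=\{x(t,z):t\in I,\ |z|_\infty\le\varrho\}$ lies in $[-1+\varrho,1-\varrho]^l$.

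Fix a smooth $\varphi$ supported in $[-\varrho/2,\varrho/2]$ with $\int\varphi^2=1$, and let $\psi(z)=\prod_j\varphi(z_j)^2$. Then $\|\partial^\beta\psi\|_{L^1}\le C$ for $|\beta|\le p+1$. Also $\|\zeta\cdot\nabla\psi\|_{L^1}\le C|\zeta|$ for every vector $\zeta$, because under $\psi$ the variables $2\varphi'(z_j)/\varphi(z_j)$ are independent and centered, with bounded variance.

For an integer $L\ge p+1$, let $\psi_L$ be the density of $U_0+(U_1+\dots+U_L)/L$, where the $U_i$ are independent with density $\psi$. Placing $\partial^\beta$ on the first convolution factor, and one directional derivative on each of $j$ others, gives
$$
\|\partial^\beta(\zeta\cdot\nabla)^j\psi_L\|_{L^1}\le C(CL|\zeta|)^j,\qquad|\beta|\le p+1,\quad j\le L. \tag{5}
$$

Define $TF(t)=\int F(x(t,z))\psi_L(z)\,dz$. Since $\psi_L\le\sup\psi$, Jensen's inequality gives
$$
Tf=g\ \text{ on } I,\qquad\|TF\|_{L^q(I)}\le C\|F\|_q, \tag{6}
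$$
with $C=1$ if $q=\infty$.

For $\theta=(w,b)$ put $\omega=(w\cdot e'_j)_j$, so that $|\omega|=\operatorname{dist}(w,\mathbb Ru)$. On the set $\omega\ne0$, define $\Gamma_t(\theta)=(Th_\theta)^{(L)}(t)$ for $t\in I$.

**Lemma 8.** *The function $\Gamma_t$ is smooth and homogeneous, and vanishes unless $\{\theta=0\}$ meets $\mathcal B$. Suppose $\theta_*$ is normalized, its weight lies in $\Omega$, and its hyperplane meets $\mathcal B$. Then the derivatives of $\Gamma_t$ of orders $0,\dots,p+1$ are bounded by $(l/\gamma)^C(CL/\gamma)^L$ on the ball of radius $\gamma/2$ about $\theta_*$.*

*Proof.* Put $\omega^*=\omega/|\omega|^2$, $\zeta=(w\cdot\bar u)\,\omega^*$ and $\tilde x=(x,-1)$. From $\theta(x(t,z))=t\,w\cdot\bar u+\omega\cdot z-b$ we get
$$
\partial_th_\theta=\zeta\cdot\nabla_zh_\theta,\qquad\partial_{\theta_j}h_\theta=\tilde x_j\,\omega^*\cdot\nabla_zh_\theta .
$$
Integration by parts, justified by first mollifying $h$, yields
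$$
\Gamma_t(\theta)=\int h_\theta\,(-\zeta\cdot\nabla)^L\psi_L\,dz. \tag{7}
$$
In the same way, for smooth $\Psi(\theta,z)$ with fixed compact support in $z$,
$$
\partial_{\theta_j}\int h_\theta\Psi\,dz=\int h_\theta\,\big(\partial_{\theta_j}\Psi-\omega^*\cdot\nabla_z(\tilde x_j\Psi)\big)\,dz. \tag{8}
$$
These formulas show smoothness.

The operator $T$ maps polynomials of degree at most $p$ to such polynomials, and the $L$th derivative annihilates them. The difference $h_{\lambda\theta}-\operatorname{sgn}(\lambda)\lambda^ph_\theta$ is such a polynomial almost everywhere. So is $h_\theta$ near $\mathcal B$, if its hyperplane misses $\mathcal B$. This proves homogeneity and vanishing.

On the stated ball, $|\omega|\ge\gamma/2$, $|\zeta|\le C/\gamma$ and $\|h_\theta\|_\infty\le(3\sqrt l)^p$. Apply (8) to (7) at most $p+1$ times. Each application introduces at most one coordinate derivative of $\psi_L$ and removes at most one factor $\zeta\cdot\nabla$. The resulting integrand is $h_\theta$ times a combination of the functions in (5). Its coefficients are polynomials of bounded degree, with at most $l^C$ terms, in $L$, $\tilde x$, the entries of the $e'_j$, and the derivatives of $\omega^*$ and $\zeta$ of order at most $p+1$. Their total size is therefore at most $(lL/\gamma)^C$. Now use (5) and absorb $L^C$ into $C^L$. ∎

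*Proof of Theorem 1(a).* Let $F$ be a network of width $m$. Neurons with $w=0$ are constant, and the others can be normalized. Proposition 6, with $\rho=\min(\varrho,\gamma/2)$, and Lemma 8 give
$$
\sup_I|(TF)^{(L)}|\le(CL/\gamma)^L\Lambda(F),\qquad\Lambda(F)=(lm/\gamma)^C\|F\|_q. \tag{9}
$$
Jackson's theorem [21, Ch. 4] states that, for $\phi\in C^L[-1,1]$ and $N>L$,
$$
P_N(\phi;[-1,1])_\infty\le\frac{(\pi/2)^L\sup|\phi^{(L)}|}{(N+1)N\cdots(N-L+2)} .
$$
Hence $P_N(TF;I)_\infty\le(CL/(\gamma N))^L\Lambda(F)$ when $N\ge2L$. Take $L=\lfloor\gamma N/C_1\rfloor$, with $C_1$ so large that this bound is at most $e^{-L}\Lambda(F)$. If $L\ge p+1$, then (6) gives
$$
P_N(g;I)_q\le C\|f-F\|_q+Ce^{-\gamma N/C}\Lambda(F). \tag{10}
$$
If $L<p+1$, then $\gamma N\le C$, and (10) follows from $\|g\|_{L^q(I)}\le C\|f\|_q$ and the triangle inequality.

Finally, the infimum defining $E_m(f)_q$ may be restricted to networks with $\|f-F\|_q\le\|f\|_q$, and these have $\|F\|_q\le2\|f\|_q$. ∎

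**Infinite width.** For a fixed circuit, (10) also holds for $F\in\mathcal H$, with $\Lambda(F)=C\|F\|_{\mathcal H}$. Indeed, $|\zeta|\le C/\gamma$ for all nonzero $w\in\Omega$, so (5) and (7) bound $|\Gamma_t(\theta)|$ by $(CL/\gamma)^L\|h_\theta\|_\infty$. Lower derivatives are dominated in the same way. We may therefore differentiate $TF=\mathbb E[a(\theta)Th_\theta]$ under the expectation, and Cauchy–Schwarz gives (9).

### B.2 Upper bound

Fix a smooth cutoff $\chi$ that equals one on $[-1,1]$ and is supported in $(-2,2)$. If $|w|_1=1$ and $\phi$ is smooth, Taylor's formula gives
$$
\phi(w\cdot x)=\frac1{p!}\int_{-2}^2(\chi\phi)^{(p+1)}(b)\,h(w\cdot x-b)\,db,\qquad x\in\mathcal X. \tag{11}
$$
For $\phi(t)=t^j$ the density is bounded by $C^{j+1}$. We also use the polarization identity
$$
x^\beta=\frac1{j!}\sum_{0\le\kappa\le\beta}(-1)^{j-|\kappa|}\binom\beta\kappa(\kappa\cdot x)^j,\qquad j=|\beta|\ge1,
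$$
which is the mixed finite difference of $w\mapsto(w\cdot x)^j$. It has at most $2^j$ terms, and all its directions are nonnegative. After they are scaled to unit $\ell^1$ norm, the coefficients have total size at most $2^jj^j/j!\le(2e)^j$.

A polynomial $Q$ of degree at most $N$ in a fixed number of variables has coefficients of total size at most $C^N\|Q\|_1$, as one sees from its Legendre expansion. We conclude:

**Lemma 9.** *Let $Q$ be a polynomial of degree at most $N\ge1$ in $k\le d$ of the variables. Then $Q$ is a combination of at most $C^N$ functions $(w\cdot x)^j$, with $j\le N$, $w\ge0$, $|w|_0\le k$ and $|w|_1=1$. The coefficients have total size at most $C^N\|Q\|_1$, where $C=C(k)$.*

*Proof of Theorem 1(b).* Let $P$ be a best polynomial approximation to $g$ on $J$, and put $Q=P(u\cdot x)$. Since $u\cdot x$ has bounded density, $\|f-Q\|_q\le CP_N(g;J)_q$ and $\|Q\|_1\le C\|g\|_{L^q(J)}$.

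Apply (11) to each term supplied by Lemma 9. Divide $[-2,2]$ into $M$ equal intervals and move the mass of each to an endpoint. The map $b\mapsto h(t-b)$ has variation at most $3^p$ on $[-2,2]$ when $|t|\le1$. We obtain a network of width at most $C_2^NM$ within uniform distance $C^N\|g\|_{L^q(J)}/M$ of $Q$. If $m\ge C_2^N$, take $M=\lfloor m/C_2^N\rfloor$. Otherwise the zero network satisfies the claimed bound. ∎

### B.3 Proof of Corollary 2

We use the classical estimate
$$
P_N(h;[-1,1])_q\asymp N^{-p-1/q}, \tag{12}
$$
and recall a proof. The upper bound is Jackson's inequality in terms of the $L^q$ modulus of smoothness of order $p+1$ [22, Ch. 7], which for $h$ is $O(N^{-p-1/q})$ at scale $1/N$.

For the lower bound, integration by parts gives
$$
\int_0^{2\pi}h(\sin t)\cos t\;e^{-ijt}\,dt=p!\,\big(1+(-1)^{p+j}\big)(ij)^{-p-1}+O(j^{-p-2}).
$$
Let $\Phi$ be the Fejér kernel of degree $N$ multiplied by $e^{-4iNt}$. It annihilates $P(\sin t)\cos t$ whenever $\deg P\le N$. For large $N$, therefore,
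$$
cN^{-p}\le\Big|\int_0^{2\pi}(h-P)(\sin t)\cos t\;\Phi(t)\,dt\Big|\le CN^{1/q}\|h-P\|_{L^q[-1,1]} .
$$
The last step is Hölder's inequality, using $\|\Phi\|_{L^1}\le C$ and $\sup|\Phi|\le CN$. By scaling, (12) holds on any interval centered at zero.

For (i), use Theorem 1(a) with $N=\lceil C\log m\rceil$ and Theorem 1(b) with $N=\lfloor c\log m\rfloor$. For suitable constants both remainders are $O(m^{-1/2})$.

For (ii), take $m=\lceil e^{cN}\rceil$ in Theorem 1(a), with $c$ small. Then $P_N(g;I)_q$ decays geometrically for every $I$. Polynomials of degree $N$ satisfy $\sup_I|P|\le CN^2\|P\|_{L^q(I)}$, so the best approximants also converge uniformly at a geometric rate. By Bernstein's theorem, such convergence characterizes functions analytic near $I$ [22, Ch. 7]. The converse follows from the same theorem and Theorem 1(b). ∎

## C Random features and kernel regression

Constants here may depend on the circuit, $p$, $k$, $s$, $u$ and a fixed bound on $\|f\|_\infty$. Let $\Theta=\{(w,b):w\in\Omega,\ |w|_1=1,\ |b|\le2\}$.

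**Lemma 10.** *There is $a_0>0$ with the following property. If $F=\int_\Theta h_\theta\,d\nu$ for a signed measure of total variation at most $n^{a_0}$, then each of the three errors for $f$ is at most $\|f-F\|_2+Cn^{-a_0}$. For regression one may take $\lambda=n^{-1/4}$.*

*Proof.* Put $D=d+r+1$. The cone $\Omega$ is a finite union of finitely generated cones. By Carathéodory's theorem, each $w\in\Omega$ with $|w|_1=1$ has a representation (1) whose coefficients are bounded by a constant. The Gaussian densities are bounded below on bounded sets, so
$$
\mu(B(\theta,\delta))\ge c\,\delta^D\qquad(\theta\in\Theta,\ 0<\delta\le1).
$$
For $\theta'\in B(\theta,\delta)$ we have $\|h_\theta-h_{\theta'}\|_2\le C\sqrt\delta$. For $p\ge1$ this is Lipschitz continuity. For $p=0$, the two functions differ only on a slab of measure $O(\delta)$.

Replace each $h_\theta$ in $F$ by its $\mu$-average over $B(\theta,\delta)$. This gives $G=\mathbb E[a(\theta)h_\theta]$ with
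$$
\|F-G\|_2\le Cn^{a_0}\sqrt\delta,\qquad\sup|a|\le Cn^{a_0}\delta^{-D}.
$$
Choose $a_0=1/(16(1+4D))$ and $\delta=n^{-4a_0}$. Then $\|F-G\|_2\le Cn^{-a_0}$ and $\sup|a|\le Cn^{1/16}$.

The Monte Carlo sum $\frac1n\sum_ia(\theta_i)h_{\theta_i}$ has expected $L^2$ distance at most $Cn^{1/16-1/2}$ from $G$. This bounds $E_n^{\rm rf}(f)$, and hence $E_n(f)_2$.

For regression, comparison with the zero function shows that $\|\hat f_\lambda\|_{\mathcal H}\le C\lambda^{-1/2}$. With $\lambda=n^{-1/4}$, the function $G$ also lies in such a ball. Let $\Delta$ be the largest difference between empirical and population squared loss on this ball. Expanding the square expresses the difference through centered averages of the bounded Hilbert-space variables $K_x\otimes K_x$, $yK_x$ and $y^2$, where $K_x=K(x,\cdot)$. Hence $\mathbb E\Delta\le C/(\lambda\sqrt n)$. Minimality of $\hat f_\lambda$ gives
$$
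\mathbb E\|\hat f_\lambda-f\|_2^2\le\|G-f\|_2^2+\lambda\|G\|_{\mathcal H}^2+2\,\mathbb E\Delta\le\|G-f\|_2^2+Cn^{-1/8}. \qquad∎
$$

**Lemma 11.** *With probability at least $1-1/n$, we have $\|\hat f_\lambda\|_{\mathcal H}\le Cn^{3p+3}$ for all $\lambda\ge0$ simultaneously.*

*Proof.* Choose $M\ge1$ such that $1/M\le|w|_\infty\le|w|_1\le M$ with probability at least $1/2$. Put $\delta=1/(2Mn^3)$. For such a $w$, the projections $t_i=w\cdot x_i$ have density at most $M/2$, so they fail to be $\delta$-separated with probability at most $1/(4n)$. By Fubini's theorem and Markov's inequality, with probability at least $1-1/n$ over the sample they are $\delta$-separated for a set of such $w$ of measure at least $1/4$.

Fix a $w$ in this set and a vector $v\in\mathbb R^n$, and let $v_i$ be its largest entry in absolute value. Take a smooth bump $\eta$ supported in $(t_i-\delta,t_i+\delta)$, with $\eta(t_i)=1$ and $|\eta^{(p+1)}|\le C\delta^{-p-1}$. Then
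$$
v_i=\sum_jv_j\eta(t_j)=\frac1{p!}\int\eta^{(p+1)}(b)\sum_jv_jh(t_j-b)\,db .
$$
The density of $b$ is bounded below on $[-M-1,M+1]$. Cauchy–Schwarz therefore gives
$$
\mathbb E_b\Big(\sum_jv_jh(t_j-b)\Big)^2\ge c\,\delta^{2p+1}|v|^2/n .
$$
Averaging over $w$ shows that the Gram matrix $\mathbf K$ has least eigenvalue at least $cn^{-6p-4}$. Thus
$$
\|\hat f_\lambda\|_{\mathcal H}^2=y^\top\mathbf K(\mathbf K+n\lambda)^{-2}y\le y^\top\mathbf K^{-1}y\le Cn^{6p+5}. \qquad∎
$$

*Proof of Theorem 3.* We use the multivariate Jackson theorem: a $C^s$ function on a cube, or on a torus, is within uniform distance $CN^{-s}$ times its norm of an algebraic, or trigonometric, polynomial of degree $N$.

(a) Extend each $f_S$ to a $4$-periodic function of comparable $C^s$ norm, and approximate it by a trigonometric polynomial of degree $N$. This has $O(N^k)$ terms with bounded coefficients. Each term has the form $\cos(Mw\cdot x+b)$, with $M\le CN$, $|w|_1=1$ and $|w|_0\le k$. By completeness and evenness of the cosine, we may take $w\in\Omega$. Formula (11) represents the sum by a measure of total variation at most $CN^{k+p+1}$. Apply Lemma 10 with $N$ a small power of $n$.

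(b) For the upper bounds, approximate by algebraic polynomials of degree $N=\lfloor c\log n\rfloor$. The $L^2$ error is $O(N^{-s})$ on $\mathcal A$, and $O(N^{-p-1/2})$ for $h(u\cdot x)$ by (12). Lemma 9 and (11) represent the approximant by a measure of total variation at most $C^N\le n^{a_0}$. Apply Lemma 10.

For the lower bounds, let $u$ be blind with $|u|_0\le k$. Let $I$ be the middle half of $J$, and let $f=g(u\cdot x)$ be bounded by a constant. With $N=\lceil C\log n\rceil$ and $C$ large, each of the three errors is at least
$$
c\,P_N(g;I)_2-C/n .
$$
For the first two errors this is Theorem 1(a). For the third it follows from Lemma 11 and the infinite-width form of (10). Taking $g=h$ and using (12) settles the single target.

For the class $\mathcal A$, put $M=4\pi N/|I|$ and $g(t)=cM^{-s}\cos Mt$, with $c$ small enough that $f\in\mathcal A$. The interval $I$ consists of $2N$ periods. A polynomial of degree at most $N$ does not change sign inside at least $N$ of them. On each such period its squared distance from $\cos Mt$ is at least $\pi/(2M)$. Hence $P_N(g;I)_2\ge cN^{-s}$. ∎

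## D Counting interneurons

Call the support of a column of $V$ a *pool*. In a representation $u=w^E-Vw^I$, a pool is *active* if its entry of $w^I$ is positive. We use the following observation repeatedly.

> (∗) Every negative coordinate of $u$ lies in an active pool. The vector $w^E$ is positive wherever $u>0$, and at every point of an active pool where $u=0$.

*Proof of Theorem 4.*

**Pairs.** Set one input aside and partition the others into $\lceil(l-1)/d\rceil$ pools of size at most $d$, with unit weights. A $2$-sparse vector whose entries have one sign lies in $\pm\Omega$. If the signs differ, choose the overall sign so that the negative coordinate $j$ is not the input set aside. Activate the pool of $j$ with weight $|u_j|$. Then $u+Vw^I$ is nonnegative and has at most $(d-1)+1$ nonzero entries. So the circuit is $2$-complete.

Conversely, consider a $2$-complete circuit, and let $R$ be the set of inputs lying in no pool of size at most $d$. If $R$ is empty, then $rd\ge l$. Otherwise fix $i\in R$. For any other $j\in R$, one of $\pm(e_i-e_j)$ lies in $\Omega$. Its negative coordinate lies in an active pool, which has size at least $d+1$. By (∗), that pool has size exactly $d+1$ and contains both $i$ and $j$. Thus every input other than $i$ lies in a pool having at most $d$ elements other than $i$. This gives $rd\ge l-1$.

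**Higher orders, upper bound.** Partition the inputs into $\lceil l/W\rceil$ pools of size at most $W$, with unit weights. Given $|u|_0\le k$, choose its sign so that it has $j\le\lfloor k/2\rfloor$ negative entries. Activate each pool that contains a negative entry, with weight equal to the magnitude of its most negative entry. Then $w^E=u+Vw^I$ is nonnegative and vanishes at some point of each active pool. Therefore
$$
|w^E|_0\le(k-j)+j(W-1)\le k+\lfloor k/2\rfloor(W-2)\le d .
$$

**Higher orders, lower bound.** Put $M=d+k$, and suppose that $l-Wr>kM^2$. By (∗), a pool of size greater than $M$ is never active in a representation of a $k$-sparse vector. Discard such pools. For $R\subseteq[l]$, define the surplus
$$
\sigma(R)=|R|-W\cdot\#\{\text{pools meeting }R\}.
$$
Start with $R=[l]$, so that $\sigma(R)>kM^2$, and perform the following round for $t=1,\dots,k$.

1. While some pool meets $R$ in at least one and at most $W$ points, delete those points from $R$. This does not decrease the surplus.
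2. Since $\sigma(R)>0$, fewer than $|R|$ pools meet $R$. Hence some $i_t\in R$ lies in fewer than $M$ pools. Let $Z_t$ consist of $i_t$ and all points of $R$ that share a pool with it. Then $|Z_t|\le M^2$.
3. Delete $Z_t$ from $R$. The surplus falls by at most $M^2$.

The surplus stays positive, so all rounds can be completed. The sets $Z_t$ are disjoint, and every remaining pool that contains $i_t$ has at least $W+1$ points in $Z_t$.

Let $u$ equal $-1$ on $\lfloor k/2\rfloor$ of the points $i_t$, equal $+1$ on the others, and vanish elsewhere. Suppose that one of $\pm u$ lies in $\Omega$, and let $j\ge\lfloor k/2\rfloor$ be its number of negative entries. By (∗), $w^E$ has at least $W$ nonzero entries in $Z_t$ when the entry at $i_t$ is negative, and at least one otherwise. Hence
$$
d\ge jW+(k-j)\ge k+\lfloor k/2\rfloor(W-1)>d,
$$
a contradiction. So $u$ is blind. ∎

*Proof of Theorem 5.* We first show that some $e_i-e_j$ has gap at least $1/2$. The argument is an approximate version of Haemers's rank bound for independent sets [23].

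Suppose all these gaps are smaller than $1/2$. Then for each pair, one of $\pm(e_i-e_j)$ is at distance less than $1/\sqrt2$ from $\Omega$. So for all inputs $j$ except at most one, there are $i\ne j$ and $w^E,w^I$ as in (1) with
$$
|Vw^I-(e_j+w^E-e_i)|<1/\sqrt2 .
$$
Put $T_j=(\{i\}\cup\operatorname{supp}w^E)\setminus\{j\}$, a set of size at most $d+1$. On the coordinates outside $T_j$, the vector $Vw^I/(1+w^E_j)$ is at distance less than $1/\sqrt2$ from $e_j$.

Form a graph on these inputs by joining each $j$ to the members of $T_j$. Its average degree is at most $2d+2$. By Turán's theorem it has an independent set $R$ with $|R|\ge(l-1)/(2d+3)$. Let $\Pi$ be the orthogonal projection of $\mathbb R^R$ onto the span of the columns of $V$ restricted to $R$. Then $|e_j-\Pi e_j|^2<1/2$ for all $j\in R$, and so
$$
r\ge\operatorname{tr}\Pi=\sum_{j\in R}|\Pi e_j|^2>\frac{|R|}2\ge\frac{l-1}{4d+6}.
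$$
This contradicts the hypothesis.

Now take $u=e_i-e_j$ with gap at least $1/2$. Apply Theorem 1(a) with $q=\infty$, $g=h$ and $I=[-1,1]$. All constants are absolute, and (12) gives
$$
\frac cN\le C\,E_m\big((x_i-x_j)_+\big)_\infty+(lm)^Ce^{-N/C}.
$$
Choosing $N$ to be a large multiple of $\log(lm)$ yields the lower bound $c/\log(lm)$. Theorem 1(b) and (12) yield the upper bound $C/\log m$, also with an absolute constant. Finally, $\max(x_i,x_j)-(x_i-x_j)_+=x_j$ equals $(x_j+1)_+-1$ on $\mathcal X$, which is a network of width two. Both bounds therefore pass to $\max(x_i,x_j)$ after adjusting the constants. ∎
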